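# The Dimensions Multiply in Trilevel Zeroth Order Learning: Hard Instances and Nearly Matching Query Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiao, Yang and Jian introduced trilevel learning with level-wise zeroth order constraints and proved a bound of order $\sum_i d_i^6/\epsilon^2$ for a penalized surrogate. We determine how small the dependence on the dimensions can be for the trilevel problem itself. When the objectives have Lipschitz gradients and the lower levels are well conditioned, $\tilde\Theta(d_1d_2d_3)$ function values are necessary and sufficient at constant accuracy. The lower bound covers all randomized algorithms with exact values. It holds even when the two upper objectives are known quadratics and the third is a small perturbation of a quadratic. In equal dimensions $d$, the complexity falls from $d^3$ to $d^2$ under Lipschitz Hessians and to $d$ under Lipschitz third derivatives. For $k$ levels and Lipschitz derivatives up to order $p\le k$, it is $\tilde\Theta(d^{k-p+1})$ values or $\tilde\Theta(d^{k-p})$ gradients. The main tool is a multiscale construction that hides a Lipschitz function in the minimizer of a smooth strongly convex problem.

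## 1 Introduction

Trilevel learning (TLL) models tasks, such as robust hyperparameter optimization, in which each level anticipates the levels below it. We treat any number $k\ge2$ of levels, with variables $x_i\in\mathbb R^{d_i}$ and objectives $f_i(x_1,\dots,x_k)$. Starting from $X_k(x)=x$, define for $i=k,\dots,2$

$$
F_i=f_i\circ X_i,\qquad y_i(x_{<i})=\arg\min_{x_i}F_i(x_{<i},x_i),\qquad X_{i-1}(x_{<i})=X_i\big(x_{<i},y_i(x_{<i})\big). \tag{1}
$$

The problem is to minimize the hyper-objective $F=f_1\circ X_1$. TLL is the case $k=3$.

Jiao, Yang and Jian [1] study TLL when only values of the $f_i$ are available. Their algorithm DTZO replaces the lower levels by zeroth order cuts. It reaches an $\epsilon$-stationary point of the resulting penalty function in $O(\sum_i d_i^6/\epsilon^2)$ iterations. They also describe grey-box variants, in which some levels supply gradients. They give no lower bound.

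**How Many Factors of the Dimension Are Necessary?** Nesting one finite difference method inside another costs the product $d_1d_2d_3$. Implicit differentiation suggests the sum $d_1+d_2+d_3$, and the sum is attained for bilevel problems with a Lipschitz lower-level Hessian [2]. We show that the smoothness of the objectives decides between the two. The contributions are as follows.

**1.** With Lipschitz gradients, TLL requires $\Omega\big(d_1d_2d_3/\log^2(d_1+d_2+d_3)\big)$ values, even if $F$ is smooth and strongly convex. Gradients at the two upper levels do not help. Gradients at the third level save only the factor $d_3$.

**2.** We give matching bounds in equal dimensions for every depth $k$ and every smoothness order $p\le k$. Table 1 shows the trilevel case.

**3.** The proof is a reduction from single-level zeroth order optimization. Combined with [3], it gives the joint rate $\tilde\Theta(d_1d_2d_3/\epsilon)$ for large $d_1$, among algorithms whose output is no worse than their starting point.

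*Table 1: Query complexity of TLL at constant accuracy when $d_1=d_2=d_3=d$. The regularity bound $M$ of Assumption 1 is a sufficiently large power of $d$, and logarithmic factors are omitted.*

| Smoothness of the objectives | Values | Gradients |
|---|---|---|
| Lipschitz gradients ($p=1$) | $d^3$ | $d^2$ |
| Lipschitz Hessians ($p=2$) | $d^2$ | $d$ |
| Lipschitz third derivatives ($p=3$) | $d$ | $1$ |

## 2 Related Work

### 2.1 Zeroth Order Optimization

Smooth single-level problems can be solved with one factor of the dimension [4]. Exact real values make lower bounds delicate, because one answer can carry arbitrarily many bits. Nearly sharp exact-value bounds were obtained recently for convex functions [5, 6] and for nonconvex stationarity [3]. For stochastic bilevel problems, Aghasi, Kwon and Ghadimi [2] use $O((d_1+d_2)/\epsilon^2)$ evaluations under a Lipschitz lower-level Hessian. Jiang and Bolognani [7] allow nonsmooth responses but take an oracle for the response as given.

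### 2.2 Trilevel Learning

Sato, Tanaka and Takeda [8] differentiate through unrolled lower-level solvers. Giovannelli, Kent and Vicente [9] use implicit differentiation, assuming strongly convex reduced objectives and Lipschitz third derivatives of $f_3$. Our results quantify the cost of weakening the latter assumption. Wang and Ma [10] study chains of responses in which no level anticipates a later one. Lipschitz Hessians suffice at every depth in their model.

### 2.3 Lower Bounds for Nested Problems

Known bilevel lower bounds concern the condition number [11] or the accuracy under gradient noise [12, 13, 14]. We know of no earlier bound in which the dimensions of well-conditioned levels multiply under an exact oracle.

Storing a hard function in a scalar lower-level response is an idea of Kwon, Kwon and Lyu [12]. Proposition 1 is a form of Whitney's multiscale regularization [15]. The shifted grids are standard, and the random marking in Appendix D is the sampling argument for $\varepsilon$-nets [16]. The upper bound combines standard finite differences with implicit differentiation. The main new ingredient is Proposition 2.

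## 3 Hard Instances for Trilevel Zeroth Order Learning

Fix $k$ and $1\le p\le k$. Assume that all $d_i\ge2$, and put $\bar d=\sum_i d_i$ and $i_0=k-p+1$. Unless stated otherwise, constants $C$ and $O(\cdot)$ depend only on $k$. Norms of derivatives are operator norms.

A *value query* returns one exact number $f_i(x)$. A *gradient query* also returns $\nabla f_i(x)$, and a *derivative query* returns the derivatives of every order at $x$. Algorithms are measurable and adaptive, may be randomized, and may query anywhere. Their cost is the worst-case number of queries.

**Overview of the construction.** Each lower level stores a function of the earlier variables in one coordinate of its minimizer. In Sec. 3.2 this is done so as to gain one derivative. In Sec. 3.3 it is done so that the stored function is visible only near the minimizer, and only to a precision comparable with the distance from it. Random terms at every scale move the other coordinates of the minimizer, so that it must be located again for each new evaluation. Sec. 3.4 cascades the two steps.

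### 3.1 Ladders and Cells

Let $P$ be a large integer, $S=P^4$ and $\ell_s=2^{-s}$. For a smooth function $\varphi$ put

$$|\varphi|_\ell=\max_{0\le j\le p+1}\ \ell^j\sup\|\nabla^j\varphi\|.$$

The Leibniz rule gives $|\varphi\varphi'|_\ell\le2^{p+1}|\varphi|_\ell|\varphi'|_\ell$.

For $1\le q\le p+1$, a *$(q,\alpha)$-ladder* is a sequence $G=(G_0,\dots,G_S)$ of smooth functions with

$$G_0=0,\qquad |G_s-G_{s-1}|_{\ell_s}\le\alpha\ell_s^q .$$

A value query to $G$ returns the value of one chosen $G_s$ at one point. A derivative query returns all derivatives of all $G_s$ at one point.

A smooth function $h$ is *$\alpha$-flat* if $|h|\le\alpha$ and $\|\nabla^jh\|\le\alpha\ell_S^{1-j}$ for $1\le j\le p+1$. In particular, it is $\alpha$-Lipschitz. Summing the increments of a $(q,\alpha)$-ladder gives

$$
G_S\text{ is }S\alpha\text{-flat},\qquad \|\nabla^jG_S\|\le S\alpha\quad(0\le j\le q). \tag{2}
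$$

In $\mathbb R^\nu$ with $\nu<P$, a *cell* of side $\ell$ and colour $l\in\{0,\dots,P-1\}$ is a cube

$$c=\ell\big(v+\tfrac lP\mathbf 1+[0,1)^\nu\big),\qquad v\in\mathbb Z^\nu .$$

Its diameter is at most $P\ell$. Each point lies in exactly one cell of each colour and side.

Take a smooth $\psi:\mathbb R\to[0,1]$ with compact support in $(0,1)$, equal to $1$ on $[\frac1{4P},1-\frac1{4P}]$, and with $|\psi^{(j)}|\le CP^j$ for $j\le p+1$. Put

$$\psi_c(w)=\prod_{e=1}^\nu\psi(w_e/\ell-v_e-l/P).$$

This function vanishes near every point outside $c$.

For each coordinate $e$, at most one colour $l$ puts $w_e/\ell-l/P$ within $1/(4P)$ of an integer. Since $\nu<P$, some cell of side $\ell$ has $\psi_c\equiv1$ near $w$. The one with the least colour is the *home cell* of $w$. The functions $\omega_c=\psi_c/\sum_{c'}\psi_{c'}$, with the sum over cells of side $\ell$, therefore form a smooth partition of unity. The denominator lies in $[1,P]$, and

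$$|\psi_c|_\ell,\ |\omega_c|_\ell\le P^{O(1)}. \tag{3}$$

Finally, a function $g(u,z,t)$ with scalar $t$ *encodes* $h$ if, for every $u$, the function $\frac12\|z\|^2+\frac12t^2+g(u,z,t)$ has a critical point in $(z,t)$ with $t=h(u)$.

### 3.2 A Level That Gains a Derivative

Fix a smooth $\beta:\mathbb R\to[0,1]$ equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. For a ladder $H$ in the variable $u$, define

$$
T_s(u,t)=\frac12\,\beta\Big(\frac{t-H_s(u)}{\ell_s}\Big)\Big[(t-H_s(u))^2-(t-H_{s-1}(u))^2\Big]. \tag{4}
$$

**Proposition 1.** *Let $H$ be a $(q,\alpha)$-ladder with $q\le p$ and $S\alpha\le1/2$. Then $G_s=T_1+\dots+T_s$ defines a $(q+1,C\alpha)$-ladder, and*

$$\tfrac12t^2+G_S(u,t)=\tfrac12(t-H_S(u))^2\quad\text{whenever }|t-H_S(u)|\le\ell_S/2. \tag{5}$$

*In particular, $G_S$ encodes $H_S$. A value query to $G$ can be answered with five value queries to $H$. A derivative query to $G$ can be answered with one derivative query to $H$.*

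The proof is in Appendix C.

### 3.3 A Level That Costs Its Dimension

Let $u\in\mathbb R^n$, $z\in\mathbb R^m$ and $w=(u,z)$, where $m\ge1$ and $n+m<P$. Let $h(u)$ be $\alpha$-flat. The parameters $\alpha\ll\sigma\ll\theta$ are negative powers of $P$, fixed in Appendix D. There are three ingredients.

**Keys.** Give each cell $c\subset\mathbb R^{n+m}$ of side $\ell_s$, $1\le s\le S$, an independent key $K_c\sim\mathcal N(0,I_m)$. Let $\bar K_c=K_c\mathbf 1\{\|K_c\|\le P^2\}$, and let $z_c$ be the $z$-part of the centre of $c$. Define

$$
\Xi_s(w)=\theta\ell_s\sum_{c\text{ of side }\ell_s}\psi_c(w)\langle\bar K_c,z-z_c\rangle,\qquad
\rho(w)=\Big\|z+\sum_{s=1}^S\nabla_z\Xi_s(w)\Big\|. \tag{6}
$$

**Gates.** Put $r_s=\theta\ell_s/4$. The gates of scale $s$ are the cells of side $r_s/(10P^2)$ in $\mathbb R^{n+m}$. A gate of colour $l$ is *open* if the value of $\rho$ at its centre is at most $r_s(1+l/P)$. Let $\chi_s$ be the sum of $\omega_c$ over the open gates of scale $s$.

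**Samples.** For $1\le s<S$, give each cell $c\subset\mathbb R^n$ of side $\ell_s$ and centre $u_c$ the sample

$$Y_c=h(u_c)+\sigma\ell_sU_c,$$

where the $U_c$ are uniform on $[-1,1]$ and independent of each other and of the keys. Put

$$H_0=0,\qquad H_s=\sum_{c\text{ of side }\ell_s}\omega_cY_c\quad(1\le s<S),\qquad H_S=h.$$

With $T_s$ given by (4), the *lock* of $h$ is the random sequence

$$G_0=0,\qquad G_s-G_{s-1}=\Xi_s(w)+\chi_s(w)\,T_s(u,t). \tag{7}$$

All randomness is drawn once, so the oracle is deterministic and exact.

**Proposition 2.** *For every $B\ge5$ there is $A\ge5$ such that the following holds for all sufficiently large $P$, with $\alpha=P^{-A}$ and suitable $\theta,\sigma$.*

1. *For every $\alpha$-flat $h$, every realization of the lock is a $(2,P^{-B})$-ladder, and $G_S$ encodes $h$.*
2. *Every algorithm making $Q\le P$ value queries to the lock has a simulator that makes at most $\min\{Q,\,CQ\log P/m\}$ evaluations of $h$. The simulator does not depend on $h$. For each $\alpha$-flat $h$, the two output distributions are within $1/(20k)$ in total variation.*
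3. *The same holds for $Q\le P$ derivative queries, with at most $Q$ evaluations of $h$.*

*Parts 2 and 3 remain true if the simulator instead evaluates any $\hat h$ with $|\hat h-h|\le\alpha\ell_S$.*

The proof is in Appendix D.

### 3.4 The Cascaded Instance

Let $p<k$ and $P=\max\{P_0,5^k\bar d^{\,k+1}\}$, where $P_0$ is a large integer depending on $k$. Let $\Phi(x_1)$ be $P$-flat, $\kappa\in\{0,1\}$ and $\Lambda>0$. For $i\ge2$, write $x_i=(z_i,t_i)\in\mathbb R^{d_i-1}\times\mathbb R$.

Starting from $g_1=\Phi/\Lambda$, we build ladders $G^{(i)}$ and put $g_i=G^{(i)}_S$.

- For $2\le i\le i_0$, $G^{(i)}$ is the lock of $g_{i-1}$, with $u=x_{<i}$ and fresh randomness.
- For $i>i_0$, $G^{(i)}$ is obtained from $G^{(i-1)}$ by Proposition 1 and does not depend on $z_i$.

The objectives are

$$
f_1=\tfrac\kappa2\|x_1\|^2+\Lambda t_2,\qquad f_i=\tfrac12\|x_i\|^2+t_{i+1}\ \ (1<i<k),\qquad f_k=\tfrac12\|x_k\|^2+g_k. \tag{8}
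$$

Only $f_k$ is unknown to the algorithm.

**Proposition 3.** *There is $\Lambda=P^{O(1)}$, independent of $\Phi$, such that every realization of (8) satisfies*

$$
F=\tfrac\kappa2\|x_1\|^2+\Phi,\qquad \|\nabla_{x_i}^2F_i-I\|\le\tfrac1P\ \ (i\ge2),\qquad \|\nabla^jg_k\|\le\tfrac1P\ \ (0\le j\le p+1).
$$

*An algorithm making $Q\le\bar d^{\,k+1}$ queries can be simulated within total variation $1/20$ by an algorithm that only evaluates a function $\hat\Phi$ with $|\hat\Phi-\Phi|\le P\ell_S$. The number of evaluations is at most*

$$
\frac{CQ\log^{k-p}\bar d}{d_2\cdots d_{k-p+1}}\ \text{ for value queries},\qquad
\frac{CQ\log^{k-p-1}\bar d}{d_2\cdots d_{k-p}}\ \text{ for derivative queries}. \tag{9}
$$

Empty products equal one. The proof is in Appendix E.

## 4 Theoretical Analysis

**Definition 1 ($\epsilon$-Stationary Point).** A point $\hat x\in\mathbb R^{d_1}$ is $\epsilon$-stationary if $\|\nabla F(\hat x)\|^2\le\epsilon$. The squared norm follows the convention of [1].

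**Assumption 1 (Smoothness of Order $p$).** For some $M\ge2$, each $f_i$ is $C^{p+1}$, with $\|\nabla f_i(0)\|\le M$ and $\|\nabla^jf_i\|\le M$ for $2\le j\le p+1$.

**Assumption 2 (Well-Conditioned Levels).** For $i\ge2$ and every $x_{<i}$, the function $F_i(x_{<i},\cdot)$ is $\frac12$-strongly convex and has a $2$-Lipschitz gradient. The function $F$ has a $2$-Lipschitz gradient, and $F(0)-\inf F\le2$.

**Theorem 1 (Upper Bound).** *Let $1\le p\le k$ and $0<\epsilon\le1$. Under Assumptions 1 and 2, a deterministic algorithm finds an $\epsilon$-stationary point with $F(\hat x)\le F(0)$ using*

$$O\Big(\frac{d_1\cdots d_{k-p}}{\epsilon}\,\log^{k-1}\frac{M\bar d}{\epsilon}\Big)$$

*queries, with gradients needed only at levels $i\ge k-p+1$. With value queries alone, the bound is multiplied by $d_{k-p+1}+\dots+d_k$.*

**Theorem 2 (Lower Bound in the Dimensions).** *Let $1\le p<k$. There is a constant $C$ with the following property. Suppose that an algorithm finds a $\frac1{100}$-stationary point with probability at least $3/4$ on every instance satisfying Assumptions 1 and 2 with $M=\bar d^{\,C}$. Then its cost is at least*

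$$
\frac{d_1\cdots d_{k-p+1}}{C\log^{k-p}\bar d}\ \text{ with value queries},\qquad
\frac{d_1\cdots d_{k-p}}{C\log^{k-p-1}\bar d}\ \text{ with derivative queries}. \tag{10}
$$

*This holds even when $f_1,\dots,f_{k-1}$ are known quadratics, $F$ is $\frac12$-strongly convex, and all derivatives of orders $2,\dots,p+1$ of all objectives have norm at most $2$.*

**Theorem 3 (Joint Lower Bound).** *Let $1\le p<k$. There is a constant $C$ with the following property. Let $\epsilon\le1/C$ and $d_1\ge C\epsilon^{-1}\log(1/\epsilon)$. Suppose that an algorithm finds an $\epsilon$-stationary point with $F(\hat x)\le F(0)$, with probability at least $3/4$, on every instance satisfying Assumptions 1 and 2 with $M=\bar d^{\,C}$. Then its cost is at least $1/\epsilon$ times the corresponding bound in (10).*

The proofs are in Appendices A and B. Appendix B also gives the elementary bound of $\Omega(d_1)$ values for $p=k$, which completes Table 1.

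**Discussion (tightness).** Up to logarithms, the gradient bounds match for all dimensions. The value bounds match whenever $d_{k-p+1}$ is the largest of the last $p$ dimensions, and hence always for $p=1$. This also settles the grey-box variants of [1] under Lipschitz gradients. At constant accuracy their complexity is $\tilde\Theta(d_1d_2)$ if the third level supplies gradients, and $\tilde\Theta(d_1d_2d_3)$ otherwise.

**Discussion (comparison with DTZO).** Theorem 1 of [1] measures the gradient of a penalty function whose cuts have been frozen. Our theorems measure $\nabla F$, so they describe how far a guarantee for the trilevel problem itself can go. Under Lipschitz gradients, the best dimension exponent is three.

The lower bounds apply to the distributed problem, since each of $N$ workers may hold $f_i/N$. Conversely, a master can run the algorithm of Theorem 1 by summing $N$ local answers per query. The cut propositions of [1] additionally assume smooth squared residuals $\phi_{\rm in}$ and $\phi_{\rm out}$. We do not impose that assumption, and we do not claim the cubic lower bound under it.

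**Discussion (the role of $M$).** The only large constant in (8) is the linear coefficient $\Lambda$, which enters Theorem 1 logarithmically. Replacing it by $1$ in $f_1$ gives instances with $M=2$ on which (10) holds at accuracy $\epsilon=\bar d^{-O(1)}$; see Appendix B. Our results do not exclude bounds that trade a smaller dimension exponent for a polynomial dependence on $M$.

## 5 Conclusion

Level-wise zeroth order constraints can force every level to contribute its own dimension factor, even when the lower levels are almost perfectly conditioned. Nested finite differences are then optimal up to logarithms. In equal dimensions, each further Lipschitz derivative removes one factor, until a single factor remains.

# Appendix

Appendix A proves the upper bound. Appendix B derives the lower bounds from Proposition 3. Appendices C, D and E prove the three propositions, and Appendix F lists the remaining questions.

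## A Proof of Theorem 1

Put $\Pi=M\bar d/\epsilon$, and call a quantity *moderate* if it is at most $\Pi^{O(1)}$. A map is *computable at cost $\mathsf c$* if, for every constant $E$, it can be evaluated within $\Pi^{-E}$ on the ball of radius $\Pi^E$ using $O_E(\mathsf c)$ queries.

**Regularity.** On moderate balls, $X_i$ is moderate and is Hölder continuous with exponent $2^{i-k}$ and a moderate constant. This is clear for $i=k$.

Suppose it holds for some $i\ge2$. The $f_l$ have moderate Lipschitz constants on moderate balls, so $F_i$ is Hölder with the same exponent. Assumption 2 gives

$$\|y_i(u)\|\le2\|\nabla_yF_i(u,0)\|\le2+2\sup_{\|y\|\le1}|F_i(u,y)-F_i(u,0)|,$$

which is moderate. For $y=y_i(u)$ and $y'=y_i(u')$, strong convexity gives

$$\tfrac12\|y-y'\|^2\le[F_i(u,y')-F_i(u',y')]+[F_i(u',y)-F_i(u,y)].$$

Thus $y_i$ is Hölder. To be precise about the exponents, let $\gamma_i$ denote the exponent for $X_i$. Composition gives $\gamma_{i-1}=\gamma_i^2/2$ with $\gamma_k=1$, and we use these exponents in place of $2^{i-k}$. All that is needed below is that each $\gamma_i$ is positive and depends only on $k$.

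The implicit function theorem, applied to $\nabla_yF_i=0$, loses one derivative per level. Hence, for $i\ge i_0$, the maps $X_i$ and $f_l\circ X_i$ are $C^{2+i-i_0}$, with moderate derivatives on moderate balls.

**The last $p$ levels.** Let $\nabla'$ denote the gradient in the blocks with index at least $i_0$. Put $\mathsf c_0=1$ when gradients are available, and $\mathsf c_0=d_{i_0}+\dots+d_k$ otherwise. We claim that, for $i_0\le l\le i\le k$, the maps $X_i$ and $\nabla'(f_l\circ X_i)$ are computable at cost $\mathsf c_0\log^{k-i}\Pi$.

For $i=k$, use a gradient query or forward differences. Suppose the claim holds for some $i>i_0$. Gradient descent on $F_i(u,\cdot)$ with step $1/2$ contracts by $3/4$, so gradient errors accumulate only by a constant factor. It computes $y_i(u)$, and hence $X_{i-1}(u)$, in $O(\log\Pi)$ steps.

For $\varphi=f_l\circ X_i$, evaluated at $(u,y_i(u))$,

$$\nabla'(f_l\circ X_{i-1})=\nabla'_u\varphi-(\nabla'_u\nabla_yF_i)\,v,\qquad v=(\nabla_y^2F_i)^{-1}\nabla_y\varphi .$$

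The iteration $v\leftarrow v-\frac12(\nabla_y^2F_i\,v-\nabla_y\varphi)$ also contracts by $3/4$. Both Hessian products are obtained by differencing $\nabla'F_i$ in the direction $(0,v)$. Since $F_i$ has moderate third derivatives, an inverse-polynomial step and inverse-polynomial input errors achieve any prescribed error $\Pi^{-E}$. This proves the claim. If $i_0=1$, it already computes $\nabla F$.

**The remaining levels.** If $i_0\ge2$, gradient descent on $F_{i_0}$ computes $X_{i_0-1}$ at cost $\mathsf c_0\log^p\Pi$.

Suppose that $X_i$ is computable at cost $\mathsf c$. Then so is $f_i\circ X_i$, and forward differences compute its gradient in $x_i$ at cost $d_i\mathsf c$, by Assumption 2. For $i\ge2$, gradient descent and Hölder continuity then compute $X_{i-1}$ at cost $d_i\mathsf c\log\Pi$. Altogether, $\nabla F$ is computable at cost $\mathsf c_0\,d_1\cdots d_{k-p}\log^{k-1}\Pi$.

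**The first level.** Start at $0$ and compute $\tilde g$ with $\|\tilde g-\nabla F(x)\|\le\sqrt\epsilon/8$. Stop if $\|\tilde g\|\le\sqrt\epsilon/2$, and otherwise move to $x-\tilde g/2$. Each move lowers $F$ by at least $\|\tilde g\|^2/8\ge\epsilon/32$. There are therefore at most $64/\epsilon$ moves, each of length at most $2$, so all iterates are moderate. The last iterate has the required properties. ∎

## B Proofs of Theorems 2 and 3

We may assume $Q\le\bar d^{\,k+1}$, since otherwise both theorems hold trivially.

### B.1 Proof of Theorem 2

For $a\in\mathbb R^{d_1}$ put

$$\Phi_a(x)=-\langle a,x\rangle\,\beta(\|x\|^2/R^2).$$

Choose an absolute constant $R\ge3$ so that $\|\nabla^2\Phi_a\|\le1/2$ whenever $\|a\|\le2$. For these $a$, all derivatives of $\Phi_a$ up to order $p+1$ are bounded by a constant, so $\Phi_a$ is $P$-flat.

Apply Proposition 3 with $\kappa=1$ and $\hat\Phi=\Phi=\Phi_a$. Then $F$ is $\frac12$-strongly convex and $\frac32$-smooth. Its minimizer is $a$, and $F(0)-F(a)=\|a\|^2/2\le2$. Both assumptions hold with $M=\max\{2,\Lambda\}\le\bar d^{\,C}$. Every $\frac1{100}$-stationary point satisfies $\|\hat x-a\|^2\le0.04$.

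Draw $a\sim\mathcal N(0,I/d_1)$. By Markov's inequality, $\Pr(\|a\|\le2)\ge3/4$. The simulator therefore achieves $\|\hat x-a\|^2\le0.04$ with probability at least

$$\tfrac34\big(\tfrac34-\tfrac1{20}\big)>\tfrac12 .$$

Each evaluation of $\Phi_a$ is one linear measurement of $a$. Suppose there are at most $d_1/2$ evaluations. Given the answers, $a$ is still Gaussian with variance $1/d_1$ in $\nu=\lceil d_1/2\rceil$ orthogonal directions. Anderson's inequality and the Chernoff bound $\Pr(\chi^2_\nu\le x\nu)\le(ex)^{\nu/2}$, valid for $0<x<1$, give

$$\Pr(\|\hat x-a\|^2\le0.04)\le\Pr(\chi_\nu^2\le0.08\nu)\le(0.08e)^{1/2}<\tfrac12 .$$

This is a contradiction. Hence the relevant quantity in (9) exceeds $d_1/2$, which proves (10). ∎

If $\Lambda t_2$ is replaced by $t_2$ in $f_1$, the minimizer becomes $a/\Lambda$. The same argument applied to $\Lambda\hat x$ proves (10) with $M=2$ and $\epsilon=1/(100\Lambda^2)$.

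For $p=k$, take $f_1=\frac12\|x_1\|^2+\Phi_a$ and $f_i=\frac12\|x_i\|^2$ for $i\ge2$. The argument shows directly that more than $d_1/2$ values are needed.

### B.2 Proof of Theorem 3

We use the exact-value theorem of Xia and Yuan [3], with its three regularity parameters set to one.

> There are absolute constants $c_0,C_0>0$ such that the following holds when $\delta^2\le c_0$ and $d\ge C_0\delta^{-2}\log(2+\delta^{-2})$. Consider the $1$-Lipschitz functions $f:\mathbb R^d\to\mathbb R$ with $1$-Lipschitz gradient and $f(0)-\inf f\le1$. A randomized algorithm that finds $\|\nabla f(\hat x)\|\le\delta$ with probability at least $2/3$ for every such $f$ needs $\Omega(d/\delta^2)$ exact values.

Let $f$ be such a function on $\mathbb R^{d_1}$. After one query we may assume $f(0)=0$. Choose a smooth $\zeta$ with $\zeta(t)=t$ for $t\le1$, constant for $t\ge3$, and with $0\le\zeta'\le1$ and $|\zeta''|\le1$. Then $\hat\Phi=\zeta\circ f$ takes values in $[-1,3]$, is $1$-Lipschitz, and has a $2$-Lipschitz gradient.

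Put $\Phi(x)=\mathbb E\,\hat\Phi(x+\ell_S\xi)$, where $\xi$ is standard Gaussian. Then

$$|\Phi-\hat\Phi|\le\ell_S\sqrt{d_1},\qquad \|\nabla\Phi-\nabla\hat\Phi\|\le2\ell_S\sqrt{d_1}\le\sqrt\epsilon .$$

Moving $j-1$ derivatives onto the Gaussian density gives $\|\nabla^j\Phi\|\le C\ell_S^{1-j}$ for $1\le j\le p+1$. Thus $\Phi$ is $P$-flat. Proposition 3 with $\kappa=0$ gives instances that satisfy both assumptions and have $F=\Phi$.

Let $\hat x$ be a successful output. From $\Phi(\hat x)\le\Phi(0)$ we get $\hat\Phi(\hat x)\le2\ell_S\sqrt{d_1}<1$. Hence $\hat\Phi=f$ near $\hat x$, and $\|\nabla f(\hat x)\|\le2\sqrt\epsilon$.

The simulator evaluates only $\hat\Phi$, at one value of $f$ each, and succeeds with probability at least $0.7$. By the quoted theorem with $\delta=2\sqrt\epsilon$, the relevant quantity in (9) is $\Omega(d_1/\epsilon)$. ∎

## C Proof of Proposition 1

Put $\Delta_s=H_s-H_{s-1}$ and $v=(t-H_s)/\ell_s$. Then

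$$T_s=-\ell_s\,v\beta(v)\,\Delta_s-\tfrac12\beta(v)\,\Delta_s^2 .$$

For $1\le j\le p+1$,

$$\ell_s^j\|\nabla^jv\|\le1+\alpha\sum_{s'\le s}\ell_s^{j-1}\ell_{s'}^{q-j}\le1+S\alpha\le2 .$$

The chain rule gives $|\beta(v)|_{\ell_s}\le C$ and $|v\beta(v)|_{\ell_s}\le C$. Therefore

$$|T_s|_{\ell_s}\le C(\alpha\ell_s^{q+1}+\alpha^2\ell_s^{2q})\le 2C\alpha\ell_s^{q+1}.$$

Let $\delta=|t-H_S(u)|$, and note that $|H_S-H_s|\le\alpha\ell_s\le\ell_s/2$. The cutoff in (4) equals $1$ when $\ell_s\ge2\delta$, and equals $0$ when $\ell_s\le\delta/3$. Terms of the first kind telescope, which proves (5).

At most three scales lie between the two ranges. So one query to $H_S$, followed by at most four further queries, determines any chosen $G_s(u,t)$. The claim about derivative queries follows from (4) and the chain rule. ∎

## D Proof of Proposition 2

### D.1 Regularity and Encoding

Set $\alpha=\sigma P^{-9}$. At every point $u_0$, for $0\le s\le S$ and $0\le j\le p+1$,

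$$\ell_s^j\,\big\|\nabla^j\big(H_s-h(u_0)\big)(u_0)\big\|\le P^{O(1)}\sigma\ell_s .$$

For $s=0$ and $s=S$, this follows from flatness. For the other $s$, use $\sum_c\omega_c=1$, the bound (3), and $|Y_c-h(u_0)|\le2\sigma\ell_s$ for the $P$ cells containing $u_0$. Subtracting consecutive terms shows that $H$ is a $(1,P^{O(1)}\sigma)$-ladder.

For small enough $\sigma$, Proposition 1 and (3) give

$$|\Xi_s|_{\ell_s}\le P^{O(1)}\theta\,\ell_s^2,\qquad |\chi_sT_s|_{\ell_s}\le P^{O(1)}\theta^{-p-1}\sigma\,\ell_s^2 .$$

The exponents hidden here depend only on $k$. Choose first $\theta$ and then $\sigma$ as negative powers of $P$, so that both bounds are at most $\frac12P^{-B}\ell_s^2$ and $H$ is a $(1,P^{-5})$-ladder. This fixes $A$ and makes the lock a $(2,P^{-B})$-ladder.

The Hessian of $\sum_s\Xi_s$ has norm at most $1/P$. Hence $\rho$ is $2$-Lipschitz, and for each $u$ it vanishes at a unique point $z^*(u)$. If a gate of scale $s$ with centre $w_c$ contains $w$, then

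$$|\rho(w_c)-\rho(w)|\le r_s/(5P). \tag{11}$$

It follows that

$$\chi_s=1\ \text{ on }\{\rho<r_s/2\},\qquad \chi_s=0\ \text{ on }\{\rho>2r_s\}. \tag{12}$$

By (5) and (12), near $(u,z^*(u),h(u))$ we have

$$\tfrac12\|z\|^2+\tfrac12t^2+G_S=\tfrac12\|z\|^2+\sum_s\Xi_s+\tfrac12(t-h(u))^2 .$$

So $G_S$ encodes $h$. This proves part 1.

### D.2 The Gates Reveal Few Bits

A point $w$ lies in $SP$ gates, one for each scale $s$ and colour $l$. Consider the intervals with centres $r_s(1+l/P)$ and radii $r_s/(5P)$. Consecutive centres of scale $s$ are $r_s/P$ apart. The largest centre of scale $s+1$ lies $r_s/(2P)$ below the smallest centre of scale $s$. The intervals are therefore pairwise disjoint.

By (11), a gate containing $w$ is open if its interval lies above $\rho(w)$, and closed if its interval lies below $\rho(w)$. At most one interval contains $\rho(w)$. So, in order of decreasing threshold, the open gates form an initial segment. The states of all $SP$ gates are thus specified by a single integer $e(w)\in\{0,\dots,SP\}$.

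### D.3 Approaching the Minimizer Is Expensive

Fix $h$, the variables $U_c$, and the coins of the algorithm. Only the keys remain random. We may assume that the algorithm makes exactly $Q\ge1$ queries on every sequence of answers. Write $w_\tau=(u_\tau,z_\tau)$ for the $w$-part of query $\tau$. Repeated query points are counted with multiplicity.

The *depth* of query $\tau$ is the largest $s\in\{1,\dots,S\}$ with $\rho(w_\tau)\le2r_s$, or $0$ if there is none. For a query of depth $s\ge1$, let $c_\tau$ be the home cell of $w_\tau$ of side $\ell_s$. We classify these queries in order of time.

- The query is *crowded* if $c_\tau$ contains more than $m/2$ earlier queries.
- The query is *lucky* if it is not crowded and $c_\tau$ contains no earlier lucky query.

**Lemma 1.** *With probability at least $1-3/P$, no query has depth $S$ and, in the case of value queries, at most $22Q\log_2P/m$ queries are lucky.*

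*Proof.* For a fixed string $\mathbf e\in\{0,\dots,SP\}^Q$, define the *linear run* as follows. Query $\tau$ is answered from (7), using the untruncated keys and the gate states specified by $e_\tau$. Let $\tilde\rho$ be the function in (6) formed with untruncated keys. For large $P$ there are at most $2^{P^2}$ strings.

In a linear run, a value query is one linear measurement of the keys, plus a known number. It involves $K_c$ only if $w_\tau\in c$, and then only through $\langle K_c,z_\tau-z_c\rangle$. For a derivative query, we reveal the keys of all cells containing $w_\tau$. These are also linear measurements.

*A small-ball estimate.* Suppose that $w$ and $s$ are determined by past linear measurements. Let $c$ be the home cell of $w$ of side $\ell_s$. If those measurements involve $K_c$ through at most $m-\nu$ linear forms, then

$$\Pr\big(\tilde\rho(w)\le x\theta\ell_s\mid\text{past}\big)\le x^\nu\qquad(0<x\le1). \tag{13}$$

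Indeed, after adaptive linear measurements of independent standard Gaussians, the component orthogonal to the measurements is still standard Gaussian. So $K_c$ has $\nu$ orthonormal coordinates that are conditionally standard and independent of all other coordinates of the keys. Since $\psi_c\equiv1$ near $w$, the vector defining $\tilde\rho(w)$ equals $\theta\ell_sK_c$ plus terms not involving $K_c$. Each of the $\nu$ coordinates must then lie in an interval of length $2x$, which has probability at most $2x/\sqrt{2\pi}\le x$.

*Truncation.* In a fixed linear run, a key is independent of the past when its cell is first visited. At most $QSP\le P^6$ key cells are visited, and

$$\Pr(\|K_c\|>P^2)\le2^{m/2}e^{-P^4/4}.$$

By a union bound, with probability at least $1-1/P$ no linear run visits a truncated key. On this event, induction on $\tau$ shows that the true run coincides with the linear run for its own gate string, and that $\rho(w_\tau)=\tilde\rho(w_\tau)$ for all $\tau$. It remains to bound two events over all linear runs.

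*Depth.* If depth $S$ is reached, some query $\tau$ raises the maximum depth so far from $s_0$ to at least $s_0+P^3$. Every earlier query has $\rho>r_{s_0}$, whereas $\rho(w_\tau)\le r_{s_0}/2$. So $w_\tau$ is farther than $\theta\ell_{s_0}/16$ from every earlier query.

Put $J=\lceil\log_2(16P/\theta)\rceil$, which is at most $P$ for large $P$, and let $s=s_0+J$. The home cell of $w_\tau$ of side $\ell_s$ contains no earlier query, and $\rho(w_\tau)\le2^{J-P^3}\theta\ell_s$. By (13), the probability that this occurs for some $\mathbf e$, $\tau$ and $s$ is at most

$$2^{P^2}QS\,2^{J-P^3}\le1/P .$$

*Lucky queries.* Fix $\mathbf e$ and a second string $(s_1,\dots,s_Q)\in\{0,\dots,S\}^Q$. Call $\tau$ *flagged* if $s_\tau\ge1$. After each flagged query of the linear run, also measure the vector defining $\tilde\rho(w_\tau)$, without showing it to the algorithm. These additional linear measurements involve only cells containing $w_\tau$.

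For flagged $\tau$, let $\mathcal E_\tau$ be the event that both of the following hold:

- The home cell of $w_\tau$ of side $\ell_{s_\tau}$ contains at most $m/2$ earlier queries, none of them flagged.
- $\tilde\rho(w_\tau)\le\theta\ell_{s_\tau}/2$.

By (13), $\mathcal E_\tau$ has conditional probability at most $2^{-m/2}$ given all earlier measurements. It is determined once the additional measurement at time $\tau$ has been made. So, if there are $L$ flags, all the events $\mathcal E_\tau$ occur with probability at most $2^{-Lm/2}$.

In the true run, flag the lucky queries with their depths. Then all these events occur. There are at most $((SP+1)(S+1))^Q\le P^{10Q}$ pairs of strings. The probability that all the events occur for some pair with $L>22Q\log_2P/m$ is therefore at most $P^{10Q}P^{-11Q}\le1/P$. ∎

### D.4 The Simulator

The keys and gates do not depend on $h$, so the simulator draws them itself. It can then determine the depth of each query, and whether the query is crowded or lucky.

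A query of depth $s<S$ *exposes* the samples $Y_c$ for which $u_\tau\in c$ and $c$ has side $\ell_{s'}$ with $1\le s'\le s$. By (12), these samples and the keys determine the answer. This holds for derivative queries as well.

**Value queries.** Mark each query independently with probability $\pi=\min\{1,6\ln P/m\}$. The simulator evaluates $\hat h(u_\tau)$ at every query that is marked or lucky. It aborts, before making any further evaluation, in each of the following cases:

1. A query has depth $S$.
2. More than $22Q\log_2P/m$ queries are lucky.
3. More than $240kQ\ln P/m$ queries are marked.
4. A query $\tau$ is crowded, but $c_\tau$ contains no earlier marked query.

It therefore makes at most $\min\{Q,CQ\log P/m\}$ evaluations.

Suppose that query $\tau$ has depth $s\ge1$ and there is no abort. Then $\hat h(u_{\tau'})$ is known for some $\tau'\le\tau$ with $w_{\tau'}\in c_\tau$. If $\tau$ is crowded, take a marked query. Otherwise $\tau$ is lucky itself, or $c_\tau$ contains an earlier lucky query.

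For each newly exposed cell $c$, of side $\ell_{s'}$, the simulator sets

$$Y_c=\hat h(u_{\tau'})+\sigma\ell_{s'}U_c$$

with a fresh uniform $U_c$. It stores this sample for later queries and answers from (7).

**Coupling.** Run the true experiment and the simulator with the same keys, marks and coins. Until an abort condition occurs, the true history depends on the $U_c$ only through the exposed samples. So each newly exposed $U_c$ is uniform given that history.

Since $\|u_c-u_{\tau'}\|\le P\ell_{s'}+P\ell_s\le2P\ell_{s'}$, we have

$$|h(u_c)-\hat h(u_{\tau'})|\le3P\alpha\ell_{s'} .$$

The true and simulated samples are uniform on intervals of length $2\sigma\ell_{s'}$. They can therefore be coupled to agree except with probability $3P\alpha/(2\sigma)\le2P^{-8}$. At most $P^6$ samples are exposed, so all these couplings succeed except with probability $1/P$.

It remains to bound the probability of an abort condition in the true experiment. Conditions 1 and 2 together have probability at most $3/P$, by Lemma 1. Condition 3 has probability at most $1/(40k)$, by Markov's inequality. The marks are independent of the true run, so condition 4 has probability at most $Q(1-\pi)^{m/2}\le P^{-2}$.

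The total variation distance is thus at most $1/(40k)+5/P\le1/(20k)$. This proves part 2.

**Derivative queries.** Evaluate $\hat h(u_\tau)$ at every query, take $\tau'=\tau$, and abort only under condition 1. The same coupling proves part 3. ∎

## E Proof of Proposition 3

**Parameters.** Choose the exponents from the bottom upward. Put $B_{i_0}=6$. For $i=i_0,\dots,2$, let $A_i$ be the exponent that Proposition 2 gives for $B_i$, and put $B_{i-1}=A_i+4$. Set $\Lambda=P^{A_2+1}$. All these exponents depend only on $k$.

The function $g_1$ is $P^{-A_2}$-flat. By (2), $g_{i-1}$ is $P^{-A_i}$-flat for $3\le i\le i_0$. So Proposition 2 applies at each locked level.

The next $p-1$ levels raise the order of the ladder from $2$ to $p+1$. Their amplitudes are at most $C^{p-1}P^{-6}\le P^{-5}$. By (2), $\|\nabla^2g_i\|\le1/P$ for all $i\ge2$, and $\|\nabla^jg_k\|\le1/P$ for $0\le j\le p+1$.

**Reduced objectives.** We show by downward induction that $F_i=\frac12\|x_i\|^2+g_i$ for $i\ge2$. For $i=k$, this is the definition of $f_k$.

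If it holds for $i$, then $F_i$ is strongly convex in $x_i$. Since $g_i$ encodes $g_{i-1}$, the unique minimizer has $t_i=g_{i-1}(x_{<i})$. Substitution in (8) gives the claim for $i-1$ when $i\ge3$. For $i=2$, it gives

$$F=\tfrac\kappa2\|x_1\|^2+\Lambda g_1=\tfrac\kappa2\|x_1\|^2+\Phi .$$

**Simulation.** Queries to $f_1,\dots,f_{k-1}$ can be answered for free. By Proposition 1, $Q$ value queries to $f_k$ reduce to at most $5^{p-1}Q\le P$ value queries to $G^{(i_0)}$.

Apply part 2 of Proposition 2 at levels $i=i_0,\dots,2$, each time conditionally on the randomness of the earlier levels. An evaluation of $g_{i-1}$ is a value query to $G^{(i-1)}$, so the simulations compose. Level $i$ multiplies the number of queries by at most $\min\{1,C\log P/(d_i-1)\}$. At level $2$, use $\hat h=\hat\Phi/\Lambda$, which is within $P^{-A_2}\ell_S$ of $g_1$. Since $d_i-1\ge d_i/2$ and $\log P=O(\log\bar d)$, this gives the first bound in (9).

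Similarly, $Q$ derivative queries to $f_k$ reduce to $Q$ derivative queries to $G^{(i_0)}$. Use part 3 of Proposition 2 at level $i_0$, and part 2 at levels $i_0-1,\dots,2$. This gives the second bound in (9).

In both cases there are fewer than $k$ simulation errors, each at most $1/(20k)$. Their sum is at most $1/20$. ∎

## F Future Work

Three questions remain open. For $p\ge2$ and unequal dimensions, the value bounds need not match: for TLL with $p=2$ they are $\tilde\Omega(d_1d_2)$ and $\tilde O(d_1(d_2+d_3))$. We do not know the dimension exponent when both $M$ and $\epsilon$ are absolute constants. Finally, our bounds count oracle queries, and they do not limit the communication of workers with unrestricted local computation.
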